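# Beyond the golden-ratio rate of iterative hard thresholding with partially known support

Claude

*Autonomous unpublished manuscript*

*Abstract.* Iterative hard thresholding with partially known support (IHT-PKS) recovers an $s$-sparse signal when $k$ of its support indices are given. For the unit step size, Ma, Zhang, Yang and Jiang proved that the error decays at the rate $\frac{\sqrt5+1}{2}\delta_{3s-2k}$, which gives rate $\frac12$ when $\delta_{3s-2k}<\frac{\sqrt5-1}{4}\approx0.309$. We show that, at the price of an explicit absolute prefactor, the same algorithm has rate $\frac{\sqrt3+1}{2}\delta_{3s-2k}$ whenever $\delta_{3s-2k}\le\frac{\sqrt3-1}{2}\approx0.366$. With a much larger absolute prefactor, rate $\frac12$ already follows from the lower-order condition $\delta_{2s-k}\le\frac{\sqrt3-1}{2}$. Both results allow noise, extend to general step sizes, and also improve the bounds for ordinary IHT. We show further that $0.366$ cannot be replaced by any number above $\sqrt2-1\approx0.414$, whatever the absolute prefactor.

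*Keywords*: iterative hard thresholding; partially known support; restricted isometry property; convergence rate; Lyapunov function

*MSC 2020*: 94A12, 90C26, 65K05

## 1. Introduction

In compressed sensing, a vector $x\in\mathbb R^n$ with at most $s$ nonzero entries is to be found from $y=Ax+e$, where $A\in\mathbb R^{m\times n}$, $m<n$, and $e$ is noise. Iterative hard thresholding (IHT) takes a gradient step for $\frac12\|y-Ax\|_2^2$ and then keeps the $s$ entries of largest modulus. Its guarantees have the form

$$\|x-x^t\|_2\le C\alpha^t\|x-x^0\|_2+\beta\|e\|_2,\tag{1.1}$$

and are proved under a bound on a restricted isometry constant $\delta_j$ of $A$. We call such an estimate *uniform* if $C$, $\alpha$ and $\beta$ depend only on that bound and on the step size. In particular, they may not depend on the dimensions, the sparsity or the entries of $x$.

Since the work of Blumensath and Davies [1], these guarantees have been compared at the rate $\alpha=\frac12$. The admissible value of $\delta_{3s}$ was $0.1768$ in [1]. It was raised to $0.2886$ by Foucart [4] and to $\frac{\sqrt5-1}{4}\approx0.309$ by Zhao and Luo [15]. The last value comes from the rate $\alpha=\varphi\delta_{3s}$, where

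$$\varphi=\frac{1+\sqrt5}{2}.$$

A set $T_0$ of $k$ support indices is often available in advance [13]. Carrillo, Polania and Barner [3] proposed the IHT-PKS algorithm, which never discards these indices, and obtained rate $\frac12$ for $\delta_{3s-2k}<1/\sqrt{32}$. Ma, Zhang, Yang and Jiang [9] proved the rate $\varphi\delta_{3s-2k}$, and hence the bound $\delta_{3s-2k}<\frac{\sqrt5-1}{4}$.

The factor $\varphi$ is the exact worst case of a single thresholding step [12], [15]. In this paper we show that the algorithm cannot meet this worst case at every step. The reason is that the same symmetric matrix acts at all iterations, so that each error constrains the later ones. Table 1 lists the resulting conditions. The algorithm is unchanged, and $k=0$ gives ordinary IHT.

| Source | Condition for rate $\frac12$ | Prefactor $C$ |
|---|---|---|
| [3] | $\delta_{3s-2k}<1/\sqrt{32}\approx0.177$ | $1$ |
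| [9]; [15] for $k=0$ | $\delta_{3s-2k}<(\sqrt5-1)/4\approx0.309$ | $1$ |
| Theorem 3.1 | $\delta_{3s-2k}\le(\sqrt3-1)/2\approx0.366$ | $220$; $40$ without noise |
| Theorem 3.2 | $\delta_{2s-k}\le(\sqrt3-1)/2\approx0.366$ | absolute, very large |

Table 1. Sufficient conditions for the unit step size.

A prefactor larger than one is unavoidable beyond $(\sqrt5-1)/4$, and no absolute prefactor suffices beyond $\sqrt2-1$. We also prove that, for every $0<\delta<1/\varphi$, the condition $\delta_{3s-2k}\le\delta$ gives a uniform rate strictly below $\varphi\delta$.

Section 2 reviews earlier work. Section 3 states the improved bounds, and Section 4 shows how far they could be extended. Section 5 concludes. The proofs are collected in the Appendix.

## 2. Related work

Table 2 contains the basic notation.

| Notation | Meaning |
|---|---|
| $\lVert\cdot\rVert$ | Euclidean norm of a vector, spectral norm of a matrix |
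| $v_U$ | the vector $v$ with its entries outside $U$ set to zero |
| $A_U$ | the columns of $A$ with indices in $U$ |
| $\mathbf 1_U$ | the indicator vector of $U$ |
| $r$ | $s-k$, the number of unknown support indices |

Table 2. Notation.

**2.1. Restricted isometry constants.**

**Definition 2.1** ([2], [9])**.** For a step size $\mu>0$, put

$$\delta_j=\max_{|U|\le j}\|I-A_U^\top A_U\|,\qquad \hat\delta_j=\max_{|U|\le j}\|I-\mu A_U^\top A_U\|.$$

Thus $\hat\delta_j=\delta_j$ when $\mu=1$. In the notation of [9], $\hat\delta_j=\mu\delta_{j,\mu}$.

**2.2. Iterative hard thresholding.** The closest result is [9, Theorem 3.1]. It states that if $\hat\delta_{3s-2k}<\frac{\sqrt5-1}{4}$, $x^0=0$ and $\|e\|<\varepsilon$, then

$$\|x-x^t\|\le\alpha^t\|x\|+\varphi\mu\sqrt{1+\delta_{2s-k}}\,\frac{1-\alpha^t}{1-\alpha}\,\varepsilon,\qquad\alpha=\varphi\hat\delta_{3s-2k}.\tag{2.1}$$

Its proof, like that of [15], gives convergence at this rate whenever $\hat\delta_{3s-2k}<1/\varphi\approx0.618$.

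For $k=0$, conditions of order $2s$ are also known. Garg and Khandekar [5] proved convergence for $\delta_{2s}<\frac13$ with a shortened step. Xie [14] proved it for $\delta_{2s}<\frac{\sqrt5-1}{2\sqrt3}\approx0.3568$ with the unit step. Theorem 3.2 gives rate $\frac12$ under a weaker hypothesis than either of these.

Faster rates hold after the support has been identified; see [10] for a recent analysis of a momentum variant. The identification time there depends on the smallest nonzero entry of $x$, so the resulting estimate is not uniform.

Our proofs use several known ideas. Lemma 3.1 is a version of the thresholding bound of Shen and Li [12]. The averaging argument of Lemma 3.2 appears, for normalized columns, in [7]. Certifying a rate by exponentially weighted quadratic inequalities follows the general method of [8]. Energies that couple two successive states through a symmetric matrix come from the study of threshold networks begun in [6]. Counting iterations by grouping the entries of the signal according to size goes back at least to [11]. The new ingredients are the Lyapunov function behind Lemma 3.3, the two arguments that lower the order of the isometry constant it requires, and the example of Section 4.

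## 3. Improved RIP bound for IHT-PKS

**3.1. The algorithm.** We assume throughout that $|T_0|=k<s$, that $T$ is a set of $s$ indices containing $T_0\cup\operatorname{supp}(x)$, and that $y=Ax+e$ with $\|e\|\le\varepsilon$.

**Algorithm 1.** IHT$^\mu$-PKS ([3], [9])

**Input:** $A$, $y$, $s$, $T_0$ and $\mu>0$.

1. Take $x^0$ with at most $r$ nonzero entries outside $T_0$, for instance $x^0=0$.
2. For $t=1,2,\dots$, compute $a^t=x^{t-1}+\mu A^\top(y-Ax^{t-1})$. Let $S_t$ consist of $T_0$ and of $r$ indices outside $T_0$ at which $|a_i^t|$ is largest. Put $x^t=a^t_{S_t}$.

**Output:** The last iterate.

The results of this section hold for every way of breaking ties. Put $a^0=x^0$, and let $S_0$ be any set of $s$ indices containing $T_0\cup\operatorname{supp}(x^0)$. We write

$$h^t=x-x^t,\qquad w^t=x-a^t,\qquad D_t=T\setminus S_t,\qquad F_t=S_t\setminus T.$$

The set $D_t$ of missed indices and the set $F_t$ of false indices have the same size. With $M=I-\mu A^\top A$ and $\nu=\mu A^\top e$, we have

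$$w^t=Mh^{t-1}-\nu\quad(t\ge1),\qquad h^t=w^t_{T\cup S_t}+a^t_{D_t}.\tag{3.1}$$

Given $\delta\ge0$, put

$$\varepsilon_\delta=\sqrt{\mu(1+\delta)}\,\varepsilon,$$

and call a set $U$ *$\delta$-admissible* if $\|I-\mu A_U^\top A_U\|\le\delta$. For such a set $\mu\|A_U\|^2\le1+\delta$. Hence

$$\|(Mv)_U\|\le\delta\|v\|\ \text{ if }\operatorname{supp}(v)\subset U,\qquad\|\nu_U\|\le\varepsilon_\delta.\tag{3.2}$$

**3.2. Improved RIP-based bounds.** We need three lemmas. They and the theorems below are proved in the Appendix.

**Lemma 3.1** (cf. [12])**.** *For every $t\ge1$ we have $\|h^t\|\le\varphi\|w^t_{T\cup S_t}\|$. If $Z\subset T\setminus T_0$ and $|D_t\setminus Z|\le|Z|/2$, then*

$$\|h^t\|\le\tfrac43\|w^t_{S_t\cup(D_t\setminus Z)}\|+\tfrac73\|x_Z\|.\tag{3.3}$$

**Lemma 3.2** (cf. [7])**.** *If $2\le j\le j'$, then $\hat\delta_{j'}\le\bigl(1+2\frac{j'-j}{j-1}\bigr)\hat\delta_j$.*

The third lemma is the main step.

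**Lemma 3.3.** *Let $\alpha,\kappa>0$ satisfy one of the following:*

- (I) $\alpha\le\frac12$ *and* $\kappa^2=0.536$;
- (II) $\alpha<1$ *and* $\kappa^2=\varphi^{-2}+(1-\alpha^2)/60$.

*Let $\delta\le\kappa\alpha$ and $0\le t_1\le N-2$. Suppose that $T\cup S_{t-2}\cup S_{t-1}\cup S_t$ is $\delta$-admissible for $t_1+2\le t\le N$. Then*

$$\|h^N\|\le C_1\alpha^N\max_{t\in\{t_1,t_1+1\}}\alpha^{-t}\|h^t\|+C_2\varepsilon_\delta,\tag{3.4}$$

*where $C_1$ and $C_2$ depend only on $\alpha$. In case* (I) *one can take $C_1=7.6$ and $C_2=111$.*

**Theorem 3.1.** *Let $0<\alpha\le\frac12$, and suppose that $\delta:=\hat\delta_{3s-2k}\le(\sqrt3-1)\alpha$. Then the iterates of* IHT$^\mu$-PKS *satisfy, for all $t\ge0$,*

$$\|x-x^t\|\le220\,\alpha^t\|x-x^0\|+5\sqrt{\mu(1+\delta)}\,\varepsilon.\tag{3.5}$$

*If $\varepsilon=0$, the number $220$ can be replaced by $40$.*

**Theorem 3.2.** *Let $0<\alpha\le\frac12$, and suppose only that $\delta:=\hat\delta_{2s-k}\le(\sqrt3-1)\alpha$. Then, for all $t\ge0$,*

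$$\|x-x^t\|\le C(\alpha)\,\alpha^t\|x-x^0\|+40\sqrt{\mu(1+\delta)}\,\varepsilon,\tag{3.6}$$

*where $C(\alpha)$ depends only on $\alpha$. In particular, $\hat\delta_{2s-k}\le\frac{\sqrt3-1}{2}$ gives rate $\frac12$ with an absolute prefactor.*

**Theorem 3.3.** *Let $0<\alpha<1$, and suppose that*

$$\delta:=\hat\delta_{3s-2k}\le\alpha\sqrt{\varphi^{-2}+(1-\alpha^2)/60}.$$

*Then $\|x-x^t\|\le C'(\alpha)(\alpha^t\|x-x^0\|+\varepsilon_\delta)$ for all $t\ge0$, where $C'(\alpha)$ depends only on $\alpha$.*

Remark 3.1. On the whole range of [9, Theorem 3.1], Theorem 3.1 lowers the rate from $\frac{\sqrt5+1}{2}\delta$ to $\frac{\sqrt3+1}{2}\delta$. Without noise, the new bound is the smaller one for $t\ge22$. Estimate (2.1) remains better in the first iterations and, for $\mu=1$, has a somewhat smaller noise coefficient. The number $\sqrt3-1$ is merely a convenient value just below $\sqrt{0.536}$.

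Remark 3.2. Theorem 3.2 improves both the order and the size of the constant in [9]. The order $2s-k$ is the sparsity of a difference of two signals compatible with $T_0$. The prefactor given by our proof is very large, so this theorem describes the rate and does not give a practical iteration count.

Remark 3.3. Let $0<\delta<1/\varphi$. At $\alpha=\varphi\delta$, the inequality in Theorem 3.3 is strict, so it also holds for some smaller $\alpha$. Thus $\varphi\delta$ is not the best uniform rate anywhere in this range. We do not enlarge the convergence range $\hat\delta_{3s-2k}<1/\varphi$ itself.

## 4. Limits of the improvement

In this section $\mu=1$, $e=0$ and $x^0=0$. Ties are resolved by keeping the smaller index.

**Theorem 4.1.** *Let $0<\delta<1/\varphi$ and $0<\alpha<\delta/(1-\delta^2)$. For every $C>0$ and $k\ge0$ there are $s>k$, a matrix $A$ with $m<n$ and $\delta_{3s-2k}\le\delta$, an $s$-sparse vector $x$ with $k$ known support indices, and an iteration $N$ such that*

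$$\|x-x^N\|>C\alpha^N\|x\|.$$

The proof is in the Appendix.

Remark 4.1. We have $\delta/(1-\delta^2)>\frac12$ for $\sqrt2-1<\delta<1$. Therefore, for either of the orders $2s-k$ and $3s-2k$, the supremum of the bounds that guarantee the uniform rate $\frac12$ lies in

$$\Bigl[\tfrac{\sqrt3-1}{2},\ \sqrt2-1\Bigr]\approx[0.366,\ 0.414].$$

Remark 4.2. With prefactor one, the constant of [9] cannot be improved. Take $x=\mathbf 1_T$ and sets $D\subset T\setminus T_0$ and $F\subset T^c$ of equal size $j$, with $F$ preceding $D$. Put $w=\varphi^{-2}\mathbf 1_D+\varphi^{-1}\mathbf 1_F$. A multiple of a reflection gives a symmetric matrix $M$ with $Mx=w$ and $\|M\|=\|w\|/\|x\|$. By the choice of $j$ and $s$, this norm can approximate any number in $(0,1/\varphi)$.

For $A=(I-M)^{1/2}$, the vector $a^1$ has modulus $\varphi^{-1}$ on $D\cup F$, so the first step keeps $F$ and discards $D$. Hence

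$$\|h^1\|=\sqrt{j(1+\varphi^{-2})}=\varphi\|M\|\,\|x\|.$$

The matrix can be made underdetermined as at the end of the proof of Theorem 4.1.

## 5. Conclusion and future work

The factor $\varphi$ is exact for one step of IHT-PKS, but it overestimates the uniform rate of the algorithm. If an absolute prefactor is allowed, the condition for rate $\frac12$ can be relaxed from $\hat\delta_{3s-2k}<\frac{\sqrt5-1}{4}$ to $\hat\delta_{2s-k}\le\frac{\sqrt3-1}{2}$.

We have not determined the exact threshold within the interval of Remark 4.1. Lyapunov functions with longer memory may narrow that interval. It would also be useful to prove Theorem 3.2 with a moderate prefactor.

## 6. Appendix

By the choice of $S_t$, and trivially for $t=0$,

$$\|a^t_U\|\le\|a^t_{S_t}\|\quad\text{whenever }U\supset T_0\text{ and }|U|=s.\tag{6.1}$$

Taking $U=T$ gives

$$\|a^t_{D_t}\|\le\|a^t_{F_t}\|=\|w^t_{F_t}\|=\|h^t_{T^c}\|.\tag{6.2}$$

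**Proof of Lemma 3.1.** Let $Z\subset T\setminus T_0$, and put

$$\tilde x=x-x_Z,\qquad\tilde w=w^t-x_Z,\qquad D=D_t\setminus Z,\qquad P=S_t\setminus(T\setminus Z).$$

Then $|P|=|Z|+|D|$ and $P\cap T_0=\emptyset$. Every entry of $a^t$ on $P$ is at least as large in modulus as every entry on $D$, and $a^t_P=-\tilde w_P$.

Write $X=\|\tilde w_D\|$ and $Y=\|\tilde w_P\|$. It follows that $\|a^t_D\|\le\omega Y$, with $\omega=1$ in general and $\omega=1/\sqrt3$ if $|D|\le|Z|/2$. The vector $\tilde x-x^t$ equals $\tilde w$ on $S_t$, equals $\tilde w+a^t$ on $D$, and vanishes elsewhere. Therefore

$$\|\tilde x-x^t\|^2\le\|\tilde w_{S_t\setminus P}\|^2+Y^2+(X+\omega Y)^2.$$

The first claim follows by taking $Z=\emptyset$, since $Y^2+(X+Y)^2\le\varphi^2(X^2+Y^2)$.

For $\omega=1/\sqrt3$ we have $Y^2+(X+\omega Y)^2\le\frac{16}{9}(X^2+Y^2)$, because $\frac79\cdot\frac49\ge\frac13$. Thus $\|\tilde x-x^t\|\le\frac43\|\tilde w_{S_t\cup D}\|$, and the triangle inequality gives (3.3). □

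**Proof of Lemma 3.2.** We may assume $j'\le n$. Let $v$ be a unit vector supported in a set of size $j'$, and let $U$ be a uniformly random subset of that set of size $j$. With $\pi_1=j/j'$ and $\pi_2=\pi_1(j-1)/(j'-1)$,

$$\mathbb E\langle v_U,Mv_U\rangle=\pi_2\langle v,Mv\rangle+(\pi_1-\pi_2)\sum_iM_{ii}v_i^2.$$

The left side has modulus at most $\pi_1\hat\delta_j$, and $|M_{ii}|\le\hat\delta_j$. Hence $|\langle v,Mv\rangle|\le(2\pi_1/\pi_2-1)\hat\delta_j$, which is the claim. □

**Proof of Lemma 3.3.** Put $q=\alpha^2$ and $\sigma=1-\kappa^2$. We use the parameters in Table 3.

| Case | $\sigma$ | $\ell$ | $c$ | $g$ | $p$ | $u$ | $f$ | $\theta$ | $\vartheta$ |
|---|---|---|---|---|---|---|---|---|---|
| (I) | $0.464$ | $0.5$ | $0.3$ | $1.15$ | $0.75$ | $1/16$ | $0.45$ | $0.25$ | $0.7$ |
| (II) | $\varphi^{-1}-\frac{1-q}{60}$ | $0.2$ | $0.15$ | $0.15$ | $0$ | $0$ | $0$ | $\sigma$ | $0$ |

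Table 3. Parameters of the Lyapunov function.

In both cases

$$\vartheta\le f+\ell(1-\ell),\qquad\vartheta-f\le c<\ell,\qquad f\le p.\tag{6.3}$$

*Step 1: scalar inequalities.* Define

$$\Gamma(\xi,v',d)=-\sigma\xi^2-\ell(\xi-v')^2+2d\bigl(\xi+\ell(\xi-v')\bigr)-(1+\theta)d^2,$$

$$\Lambda(\xi,d)=\min\{g\xi^2,\ c\xi^2+\vartheta d^2\}.$$

We claim that, for all real $\xi,v,v',d$,

$$\begin{aligned}
&\text{(a)}& cv'^2-\sigma v^2-\ell(v-v')^2&\le cv^2,\\
&\text{(b)}& -pv'^2-\sigma v^2-\ell(v-v')^2&\le-pv^2,\\
&\text{(c)}& cq^2\xi^2-\sigma v^2-\ell(v-q\xi)^2&\le u\xi^2-pv^2,\\
&\text{(d)}& -fv'^2-(\sigma-\theta)v^2-\ell(v-v')^2&\le-fv^2,\\
&\text{(e)}& gq^2\xi^2+\Gamma(\xi,q\xi,d)&\le\Lambda(\xi,d),\\
&\text{(f)}& uq^2\xi^2-pv'^2+\vartheta(q\xi-v')^2+\Gamma(\xi,v',d)&\le\Lambda(\xi,d).
\end{aligned}$$

For (a)–(d) we use the identity

$$\max_{v'}\bigl[zv'^2-\ell(v-v')^2\bigr]=\frac{\ell z}{\ell-z}v^2\qquad(z<\ell).\tag{6.4}$$

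Consider case (I). Here $q\le\frac14$, so in (c) we have $u\xi^2\ge(q\xi)^2$. We apply (6.4) with $z=c,\,-p,\,c-1,\,-f$. Then (a)–(d) follow, in this order, from

$$0.75-0.464\le0.3,\quad0.3+0.464\ge0.75,\quad\tfrac7{24}+0.464\ge0.75,\quad\tfrac9{38}+0.214\ge0.45.$$

The left side of (e) equals

$$(-0.964+q+0.65q^2)\xi^2+(3-q)\xi d-1.25d^2.$$

The left side of (f) equals

$$(-0.964+0.7625q^2)\xi^2+3\xi d-1.25d^2+v'\bigl((1-1.4q)\xi-d\bigr)-0.55v'^2,$$

and the last two terms sum to at most $((1-1.4q)\xi-d)^2/2.2$.

Both left sides are convex in $q$, so it suffices to treat $q=0$ and $q=\frac14$. At these points they are at most $-X\xi^2+2Y\xi d-Qd^2$, with the values in Table 4. This form is at most $\Lambda(\xi,d)$ provided that

$$Y^2/Q-X\le1.15\quad\text{and}\quad Y^2/(Q+0.7)-X\le0.3.$$

The last two columns of the table confirm both conditions.

| | $q$ | $X$ | $Y$ | $Q$ | $Y^2/Q-X$ | $Y^2/(Q+0.7)-X$ |
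|---|---|---|---|---|---|---|
| (e) | $0$ | $0.964$ | $3/2$ | $5/4$ | $<0.84$ | $<0.190$ |
| (e) | $1/4$ | $0.673$ | $11/8$ | $5/4$ | $<0.84$ | $<0.297$ |
| (f) | $0$ | $0.509$ | $23/22$ | $35/44$ | $<0.87$ | $<0.222$ |
| (f) | $1/4$ | $0.724$ | $53/44$ | $35/44$ | $<1.11$ | $<0.247$ |

Table 4. Verification of (e) and (f) in case (I).

In case (II) we have $\sigma\ge0.6=\ell c/(\ell-c)$. This gives (a) and (c), while (b) and (d) are trivial. After maximizing over $v'$, inequality (f) reduces to $(\sigma+c)(1+\sigma-\ell)\ge1$, which holds because $0.75\cdot1.4>1$.

With $z=1-q$, inequality (e) reduces to

$$(\sigma+0.3z+0.05z^2)(1+\sigma)\ge(1+0.2z)^2.$$

Now $\sigma(1+\sigma)\ge1-\sqrt5z/60\ge1-0.04z$ and $1+\sigma\ge1.6$. The left side is therefore at least $1+0.44z+0.08z^2$. This proves the claim.

*Step 2: a potential.* Put $v^t=\alpha^{-t}h^t$. For an index $i$, write $\xi=\alpha^{-t}x_i$, $v=v_i^t$ and $a=\alpha^{-t}a_i^t$. Define

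$$\Phi_{t,i}=\begin{cases}\min\{cv^2,\ u\xi^2-pv^2\},&i\in T\cap S_t,\\ \Lambda(\xi,a),&i\in D_t,\\ -fv^2,&i\notin T,\end{cases}\qquad\Phi_t=\sum_i\Phi_{t,i}.$$

On $D_t$ we have $v=\xi$. By (6.2), $\Phi_t\le c\|v_T^t\|^2+(\vartheta-f)\|v^t_{T^c}\|^2$. Together with (6.3), this gives

$$-p\|v^t\|^2\le\Phi_t\le c\|v^t\|^2.\tag{6.5}$$

Fix $t\ge2$, and put $\Omega=T\cup S_{t-2}\cup S_t$ and $\bar w=\alpha^{-t}w^t$. We prove that

$$\kappa^2\|v^t\|^2-\|\bar w_\Omega\|^2-2\ell\langle v^t-v^{t-2},\bar w\rangle+\ell\|v^t\|^2-\ell\|v^{t-2}\|^2\le\Phi_t-\Phi_{t-2}.\tag{6.6}$$

Only indices $i\in\Omega$ contribute to either side. For such an index, write $v'=v_i^{t-2}$ and $a'=\alpha^{-(t-2)}a_i^{t-2}$. The scaled signal entry at time $t-2$ is $q\xi$. Put $d=0$ if $i\in S_t$, and $d=a$ otherwise. Then $\bar w_i=v-d$, so the contribution of $i$ to the left side of (6.6) is

$$G_i=-\sigma v^2-\ell(v-v')^2+2d\bigl(v+\ell(v-v')\bigr)-d^2.$$

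Define also

$$H_i=\theta a^2(\mathbf 1_{S_t}-\mathbf 1_T)_i+\vartheta a'^2(\mathbf 1_{S_{t-2}}-\mathbf 1_{S_t})_i.$$

We apply (6.1) at time $t$ with $U=T$, and at time $t-2$ with the later support $U=S_t$. This shows that $\sum_{i\in\Omega}H_i\ge0$. It therefore suffices to prove

$$\Phi_{t-2,i}+G_i+H_i\le\Phi_{t,i}\qquad(i\in\Omega).$$

There are six cases.

1. Let $i\in T\cap S_{t-2}\cap S_t$. Then $d=H_i=0$. Inequalities (a) and (b), with $uq^2\le u$, give the two bounds in the minimum defining $\Phi_{t,i}$.
2. Let $i\in D_{t-2}\cap S_t$. Then $d=0$, $v'=q\xi$ and $H_i=-\vartheta a'^2$. Hence $\Phi_{t-2,i}+H_i\le cq^2\xi^2$, and (a) and (c) apply.
3. Let $i\in D_{t-2}\cap D_t$. Then $G_i+H_i=\Gamma(\xi,q\xi,d)$ and $\Phi_{t-2,i}\le gq^2\xi^2$, so (e) applies.
4. Let $i\in S_{t-2}\cap D_t$. Then $a'=q\xi-v'$ and $G_i+H_i=\Gamma(\xi,v',d)+\vartheta a'^2$. Also $\Phi_{t-2,i}\le uq^2\xi^2-pv'^2$, so (f) applies.
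5. Let $i\in F_t$. Then $d=0$, $H_i\le\theta v^2$ and $\Phi_{t-2,i}=-fv'^2$, so (d) applies.
6. Let $i\in F_{t-2}\setminus S_t$. Then $v=0$, $H_i=\vartheta v'^2$ and $G_i=-\ell v'^2-2\ell v'd-d^2\le-\ell(1-\ell)v'^2$. The first inequality of (6.3) applies.

This proves (6.6).

*Step 3: the Lyapunov function.* Put $B_t=\alpha^{-1}\langle v^t,Mv^{t-1}\rangle$ and

$$V_t=(\kappa^2+\ell)\|v^t\|^2+\ell\|v^{t-1}\|^2-2\ell B_t-\Phi_t-\Phi_{t-1}.$$

By (3.1), $\bar w=\alpha^{-1}Mv^{t-1}-\alpha^{-t}\nu$. Since $M$ is symmetric,

$$\langle v^t-v^{t-2},\bar w\rangle=B_t-B_{t-1}-\alpha^{-t}\langle v^t-v^{t-2},\nu\rangle.$$

Substituting this in (6.6), we obtain

$$V_t-V_{t-1}\le\|\bar w_\Omega\|^2-\kappa^2\|v^{t-1}\|^2-2\ell\alpha^{-t}\langle v^t-v^{t-2},\nu\rangle.$$

Put

$$E=\max_{t_1\le t\le N}\|v^t\|,\qquad E_1=\max\{\|v^{t_1}\|,\|v^{t_1+1}\|\},\qquad\eta_t=\alpha^{-t}\varepsilon_\delta.$$

For $t_1+2\le t\le N$, admissibility and (3.2) give $\|\bar w_\Omega\|\le\kappa\|v^{t-1}\|+\eta_t$. Thus

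$$V_t-V_{t-1}\le(2\kappa+4\ell)E\eta_t+\eta_t^2.\tag{6.7}$$

For $t_1+1\le t\le N$ we also have $|B_t|\le\kappa\|v^t\|\|v^{t-1}\|$. By (6.5),

$$V_t\ge(\kappa^2+\ell-c)\|v^t\|^2-2\ell\kappa\|v^t\|\|v^{t-1}\|+(\ell-c)\|v^{t-1}\|^2\ge\lambda\|v^t\|^2,$$

where $\lambda=\kappa^2+\ell-c-\ell^2\kappa^2/(\ell-c)$. We have $\lambda=0.066$ in case (I) and $\lambda=0.05+0.2\kappa^2$ in case (II).

The lower bound in (6.5) gives $V_{t_1+1}\le(\kappa^2+2\ell+2\ell\kappa+2p)E_1^2$. Summing (6.7) up to the time at which $E$ is attained, we find

$$\lambda E^2\le(\kappa^2+2\ell+2\ell\kappa+2p)E_1^2+\frac{2\kappa+4\ell}{1-\alpha}E\eta_N+\frac{\eta_N^2}{1-\alpha^2}.$$

This is trivially true if that time is $t_1$. Solving for $E$ gives (3.4).

In case (I), the last inequality implies $0.066E^2\le3.77E_1^2+7E\eta_N+\frac43\eta_N^2$. Hence

$$E\le\frac{7\eta_N}{0.066}+\sqrt{\frac{3.77E_1^2+\frac43\eta_N^2}{0.066}}\le7.6E_1+111\eta_N.\qquad\square$$

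**Proof of Theorem 3.1.** The sets in Lemma 3.3 may have $s+3r$ elements, whereas the hypothesis covers only $3s-2k=s+2r$. We therefore treat separately the iterations at which many indices are missed.

The set $T\cup S_t\cup S_{t+1}$ is $\delta$-admissible, so

$$\|w^{t+1}_{T\cup S_{t+1}}\|\le\delta\|h^t\|+\varepsilon_\delta.$$

Put $\gamma=\varphi\delta$. Then $\gamma\le0.593$, $\gamma\le1.185\alpha$ and $\varphi/(1-\gamma)\le4$. The first part of Lemma 3.1 yields

$$\|h^{t+j}\|\le\gamma^j\|h^t\|+4(1-\gamma^j)\varepsilon_\delta\qquad(t,j\ge0).\tag{6.8}$$

Let $Z$ consist of $\lfloor2r/3\rfloor+1$ indices of $T\setminus T_0$ at which $|x_i|$ is smallest, and put $\zeta=\|x_Z\|$. Then $|D_t\setminus Z|<r/3<|Z|/2$ for all $t$. Since $\frac43\delta\le\alpha\le\frac12$, iterating (3.3) gives

$$\|h^t\|\le\alpha^t\|h^0\|+\tfrac{14}{3}\zeta+\tfrac83\varepsilon_\delta.\tag{6.9}$$

Fix $N$. Let $t_0$ be the last $t\le N$ with $|D_t|>2r/3$, and put $t_0=0$ if there is none. We claim that

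$$\|h^{t_0}\|\le3.57\alpha^{t_0}\|h^0\|+6.1\varepsilon_\delta.\tag{6.10}$$

For $t_0<5$ this follows from (6.8), since $1.185^5\le2.34$. For $t_0\ge5$ we combine (6.9) at time $t_0-5$ with (6.8) and $\gamma^5\le0.0734$. This gives

$$\|h^{t_0}\|\le2.34\alpha^{t_0}\|h^0\|+0.343\zeta+4\varepsilon_\delta.$$

Here $|D_{t_0}|\ge|Z|$, so $\zeta\le\|x_{D_{t_0}}\|\le\|h^{t_0}\|$. Moving this term to the left proves (6.10).

By (6.8) again,

$$\|h^t\|\le5.1\alpha^t\|h^0\|+6.1\varepsilon_\delta\qquad(t_0\le t\le t_0+2).$$

For $t_0<t\le N$ we have $|F_t|\le2r/3$. So if $N\ge t_0+3$, the sets in Lemma 3.3 with $t_1=t_0+1$ have at most $s+2r$ elements. Case (I) applies, because $(\sqrt3-1)^2<0.536$. Since $7.6\cdot5.1<40$ and $7.6\cdot6.1+111<160$, we obtain for every $N$

$$\|h^N\|\le40\alpha^N\|h^0\|+160\varepsilon_\delta.\tag{6.11}$$

This is the assertion for $\varepsilon=0$.

For $t\ge10$, apply (6.11) at time $t-10$ and then (6.8) with $j=10$. Since $40\cdot2.34^2<220$ and $160\cdot0.0734^2+4<5$, this gives (3.5). For $t<10$, (3.5) follows directly from (6.8). □

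**Proof of Theorem 3.2.** Now only sets of at most $s+r$ indices are known to be $\delta$-admissible. We first prove a slow contraction. We then show that, until Lemma 3.3 becomes applicable or the noise level is reached, all but a bounded number of steps contract by the factor $\alpha$.

*Step 1: a slow contraction.* Put $R_t=\|h^t_T\|+\frac43\|h^t_{T^c}\|$, so that $\|h^t\|\le R_t\le\frac53\|h^t\|$. By (3.1) and (6.2),

$$R_{t+1}\le\|w_T^{t+1}\|+\tfrac73\|w^{t+1}_{F_{t+1}}\|.$$

Split $w^{t+1}=(Mh_T^t-\nu)+Mh^t_{F_t}$. For the first part, use the Cauchy–Schwarz inequality and the admissibility of $T\cup F_{t+1}$. For the second part, use the admissibility of $T\cup F_t$ and of $F_t\cup F_{t+1}$. Since $\delta\le\frac{\sqrt3-1}{2}$, we get

$$R_{t+1}\le\tfrac{\sqrt{58}}3\bigl(\delta\|h_T^t\|+\varepsilon_\delta\bigr)+\tfrac{10}3\delta\|h^t_{T^c}\|\le0.93R_t+2.54\varepsilon_\delta.\tag{6.12}$$

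Let $K=20000/\alpha$, and let $t_*\le\infty$ be the first time at which $R_t\le K\varepsilon_\delta$. By (6.12), this inequality persists for $t\ge t_*$. For $t<t_*$ we have

$$R_{t+1}\le0.94R_t,\qquad\|h^{t+1}\|\le2\|h^t\|.\tag{6.13}$$

*Step 2: exceptional iterations.* Order $T\setminus T_0$ by increasing $|x_i|$. Let $Z_0$ consist of the first $\lfloor r/3\rfloor+1$ indices. Divide the following indices into consecutive blocks $Z_1,\dots,Z_J$ of size $b=\lfloor r/200\rfloor+1$, leaving fewer than $b$ indices at the end. Then $0\le J\le133$. Put $\zeta_j=\|x_{Z_j}\|$, and let $t_1\le\infty$ be the first time at which $R_t<\zeta_0$.

Call $t<\min\{t_*,t_1\}$ *exceptional* if $\zeta_j\le R_t<K\zeta_j$ for some $j$. By (6.13), there are at most $134L$ exceptional times, where $L=\lceil\log K/\log(1/0.94)\rceil$.

*Step 3: the other iterations.* Let $t<\min\{t_*,t_1\}$ be nonexceptional. Let $j\le J$ be the largest index such that $\zeta_0,\dots,\zeta_j\le R_t$, and put $Z=Z_0\cup\dots\cup Z_j$. Each of $\zeta_0,\dots,\zeta_j$ and $\varepsilon_\delta$ is at most $R_t/K$. Hence

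$$3(\|x_Z\|+\varepsilon_\delta)\le3(\sqrt{134}+1)R_t/K\le0.004\alpha\|h^t\|.\tag{6.14}$$

We claim that

$$|D_t\setminus Z|\le r/200,\qquad|D_{t+1}\setminus Z|\le r/200.$$

If $j=J$, this holds because fewer than $b$ indices remain. If $j<J$, the restriction of $x$ to any $b$ indices of $T\setminus(T_0\cup Z)$ has norm at least $\zeta_{j+1}$. On the other hand, $\|x_{D_t}\|$ and $\|x_{D_{t+1}}\|$ are at most $R_t<\zeta_{j+1}$. This proves the claim.

Put $U=S_{t+1}\cup(D_{t+1}\setminus Z)$, and write $h^t=h'+x_{D_t\cap Z}$. The vector $h'$ is supported in $S_t\cup(D_t\setminus Z)$, and $\|h'\|\le\|h^t\|$. Since $|S_t\cup S_{t+1}|\le s+r$, we have

$$|U\cup\operatorname{supp}(h')|\le s+r+r/100.$$

Lemma 3.2 and $s+r-1\ge r$ give $\|(Mh')_U\|\le1.02\delta\|h^t\|$. The set $U\cup Z\subset T\cup S_{t+1}$ is admissible, so

$$\|w_U^{t+1}\|\le1.02\delta\|h^t\|+\delta\|x_Z\|+\varepsilon_\delta.$$

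As $|Z|>r/3$, estimate (3.3) applies at time $t+1$. With $\frac43\cdot1.02(\sqrt3-1)<0.996$ and (6.14), it gives

$$\|h^{t+1}\|\le0.996\alpha\|h^t\|+3(\|x_Z\|+\varepsilon_\delta)\le\alpha\|h^t\|.$$

*Step 4: conclusion.* Steps 2 and 3 and (6.13) show that

$$\|h^t\|\le(2/\alpha)^{134L+1}\alpha^t\|h^0\|\qquad\text{for }t\le\min\{t_*,t_1+1\}.$$

For $t_1\le t<t_*$ we have $\|x_{D_t}\|\le R_t<\zeta_0$, and so $|F_t|=|D_t|\le r/3$. If $t_1+2\le N<t_*$, the sets in Lemma 3.3 therefore have at most $s+r$ elements, and case (I) bounds $\|h^N\|$. For $t\ge t_*$ we have $R_t\le K\varepsilon_\delta$.

Together, these three ranges give

$$R_t\le C_3(\alpha^t\|h^0\|+\varepsilon_\delta)\qquad(t\ge0),$$

where $C_3$ depends only on $\alpha$.

Finally, choose $L'$ with $0.93^{L'}C_3\le3$. For $t\ge L'$, use the last estimate at time $t-L'$ and then apply (6.12) $L'$ times. Since $2.54/0.07+3<40$, this gives (3.6). For $t<L'$, iterate (6.12) from time zero and enlarge $C(\alpha)$ if necessary. □

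**Proof of Theorem 3.3.** Put $\gamma=\alpha\sqrt{1+\varphi^2(1-\alpha^2)/60}$. Then $\varphi\delta\le\gamma<1$ and $\frac43\delta\le\alpha$. Take $Z$, $\zeta$, $N$ and $t_0$ as in the proof of Theorem 3.1. Lemma 3.1 now gives

$$\|h^{t+j}\|\le\gamma^j\|h^t\|+\frac{\varphi\varepsilon_\delta}{1-\gamma},\qquad\|h^t\|\le\alpha^t\|h^0\|+\frac{7\zeta+4\varepsilon_\delta}{3(1-\alpha)}.$$

Choose $L\ge1$, depending only on $\alpha$, such that $7\gamma^L/(3(1-\alpha))\le\frac12$.

If $t_0\ge L$, use the second estimate at time $t_0-L$ and the first with $j=L$. The term containing $\zeta\le\|h^{t_0}\|$ can then be moved to the left. If $t_0<L$, use the first estimate from time zero. In both cases, two more applications of the first estimate give

$$\|h^t\|\le C_4(\alpha^t\|h^0\|+\varepsilon_\delta)\qquad(t_0\le t\le t_0+2),$$

where $C_4$ depends only on $\alpha$. If $N\ge t_0+3$, case (II) of Lemma 3.3 with $t_1=t_0+1$ completes the proof. □

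**Proof of Theorem 4.1.** Choose $\delta'\in(0,\delta)$ and $\rho$, with $\rho^2$ rational, such that

$$\max\{\alpha,\delta'\}<\rho<\frac{\delta'}{1-\delta'^2}<1.$$

Choose $0<\eta<\min\{\delta',\delta-\delta'\}$, and put $b=\delta'^2$ and $\tau=\delta'/\rho$. Then

$$1-b<\tau<1,\qquad b+\eta^2<\delta^2<\tfrac12.\tag{6.15}$$

Fix $N\ge1$ with $\rho^N>C\alpha^N\sqrt{2+b^2/\eta^2}$. Take $n_0\ge k$ such that $(b/\eta-\eta)\sqrt{n_0}>1$ and the numbers $n_t=n_0\rho^{2t}$, $0\le t\le N+1$, are integers.

Take nested index sets $I_0\supset\dots\supset I_N$ and $J_1\supset\dots\supset J_{N+1}$, with $|I_t|=n_t$ and $|J_t|=n_t$, where $I_t$ consists of the last $n_t$ indices of $I_0$. Let $T_0$, $I_0$, $J_1$ and one further index $i_*$ be disjoint, and let $z$ be the coordinate vector of $i_*$. Put

$$s=k+n_0+1,\qquad x=\mathbf 1_{T_0}+\mathbf 1_{I_0}+\frac{b\sqrt{n_0}}{\eta}z.$$

The families $(\mathbf 1_{I_t})_{t=0}^N$ and $(\rho^{-1}\mathbf 1_{J_{t+1}})_{t=0}^N$ have the same Gram matrix. Let $W$ map the first family to the second and vanish on the orthogonal complement of the first. Then $W$ is a partial isometry between orthogonal subspaces, so $\|W+W^\top\|=1$. Define

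$$M=\delta'(W+W^\top)+\frac{\eta}{\sqrt{n_0}}\bigl(\mathbf 1_{I_0}z^\top+z\mathbf 1_{I_0}^\top\bigr),\qquad A=(I-M)^{1/2}.$$

Since $\|M\|\le\delta'+\eta<\delta$, all restricted isometry constants of $A$ are at most $\delta$.

We show by induction that, for $1\le t\le N$,

$$h^t=g^t+\tau\mathbf 1_{J_t}+\beta_t\sqrt{n_0}\,z,\qquad0\le\beta_t\le\eta.\tag{6.16}$$

Here $g^t$ is a linear combination of $\mathbf 1_{I_0},\dots,\mathbf 1_{I_t}$ that equals $1$ on $I_t$ and takes values in $[0,b+\eta^2]$ elsewhere.

At the first step,

$$w^1=Mx=\tau\mathbf 1_{J_1}+b\mathbf 1_{I_0}+\eta\sqrt{n_0}\,z.$$

So $a^1$ has modulus $\tau$ on $J_1$, modulus $1-b<\tau$ on $I_0$, and modulus greater than $1$ at $i_*$. The algorithm keeps $J_1$ and discards $I_1$, which gives (6.16) for $t=1$.

Suppose that (6.16) holds for some $t<N$. Then

$$w^{t+1}=\delta'Wg^t+b\mathbf 1_{I_{t-1}}+\eta\beta_t\mathbf 1_{I_0}+\beta_{t+1}\sqrt{n_0}\,z,$$

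where $\beta_{t+1}=\eta\langle\mathbf 1_{I_0},g^t\rangle/n_0\in[0,\eta]$. The vector $\delta'Wg^t$ is supported in $J_1$. It equals $\tau$ on $J_{t+1}$, and it takes values in $[0,\frac12)$ on the rest of $J_1$.

On $I_0$, the smallest value of $a^{t+1}$ is $1-b-\eta\beta_t$, and it is attained exactly on $I_{t-1}$. By (6.15), this value lies in $(\frac12,\tau)$. The entry at $i_*$ again exceeds $1$. Hence $F_{t+1}=J_{t+1}$ and, by the rule for ties, $D_{t+1}=I_{t+1}$. This proves (6.16) for $t+1$.

It follows that $\|h^N\|\ge\sqrt{n_N}=\rho^N\sqrt{n_0}$. Since $\|x\|^2\le(2+b^2/\eta^2)n_0$, the choice of $N$ gives $\|h^N\|>C\alpha^N\|x\|$.

To obtain $m<n$, replace $A$ by $\operatorname{diag}(A,A')$ and extend $x$ by zeros. Here $A'$ is any matrix with fewer rows than columns and with $\delta_{3s-2k}(A')\le\delta$; such matrices exist in sufficiently large dimension [2]. The bound on $\delta_{3s-2k}$ is preserved, and the new coordinates remain zero at every iteration. □
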